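# Bootstrap confidence intervals of every order for independent, non-identically distributed observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth concave M-estimation in fixed dimension from $N$ independent observations. Their laws may all differ, but each score has mean zero. We assume nondegeneracy, bounded moments of all orders, and a weak Cramér condition that admits discrete and nonrandom regressors. The Edgeworth expansion of a smooth studentized statistic is shown to arise, to all orders, from its i.i.d. expansion through an explicit differential operator. Efron's pairs bootstrap, iterated $b$ times, has coverage error $O(N^{-(b+1)/2})$ for one-sided and $O(N^{-(b+1)})$ for symmetric intervals, the same orders as for i.i.d. data. In heteroscedastic nonparametric regression with $n$ fixed design points and $r$ bounded derivatives, this gives one-sided pointwise intervals with coverage error $O(n^{-r(b+1)/(2r+b+2)})$.

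*Key words and phrases.* Error in coverage probability, Edgeworth expansion, iterated bootstrap, heteroscedasticity, nonparametric regression, Stein's method.

## 1. Introduction

We ask how accurately a confidence interval can be calibrated when every observation has its own unknown error distribution. Neumann [Neu92] studied this question for a regression function at a point. With bandwidth $h$ and a kernel of order $r$, he obtained the one-sided coverage error $O((nh)^{1/2}h^r+(nh)^{-1})$, both from a Cornish–Fisher correction and from the wild bootstrap. The best bandwidth gives $O(n^{-2r/(2r+3)})$. The first term is due to bias. The second is the error made in recognizing the distribution of the pivot from $N\asymp nh$ observations.

For i.i.d. data an error of the second kind can be reduced to any power of $N$ by iterating the bootstrap [Hal86, Ber87, HM88]. The usual explanation is that each iteration estimates one more Edgeworth coefficient. This explanation breaks down under arbitrary heteroscedasticity. From the order $N^{-3/2}$ on, the expansion of the studentized mean contains quantities such as $N^{-1}\sum_j(E\varepsilon_j^2)^2$, which cannot be estimated consistently from one observation per law.

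The results we know for such data stop before that order. Liu [Liu88] found that Efron's bootstrap [Efr79] stays second-order correct for a common mean; see also [LS95]. Second-order theory for the wild bootstrap [Wu86] and related schemes is in [Liu88, Mam93, DL19]. At the next order, the wild bootstrap fails to achieve a two-sided error $o(N^{-1})$ when the scores are skewed [DMN19]. Gafarov and Ura [GU26] recently reached $o(N^{-1})$ by an analytic correction. They also note that they found no condition ensuring a refinement by the pairs bootstrap when regressors are discrete and distributions differ.

We show that there is no barrier at any order. The setting is a smooth estimating equation with independent centred scores, under the moment, nondegeneracy and Cramér-type conditions (A1)–(A4) below.

- Theorem 3.1 expresses the whole Edgeworth expansion through the i.i.d. expansion. The terms that cannot be estimated are derivatives of earlier i.i.d. terms, so a method that removes the earlier terms removes them as well.
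- Theorem 4.1 shows that the iterated pairs bootstrap keeps its i.i.d. order of accuracy at every level of iteration. This includes fixed designs. In particular, the ordinary symmetric percentile-$t$ interval has error $O(N^{-2})$.
- Theorem 4.2 gives a comparison. In a linear model with skewed scores, the symmetric wild bootstrap interval has an error of order $N^{-1}$ at its worst level, however often a given multiplier law is iterated.
- Theorem 4.3 returns to the regression function. The exponent $2r/(2r+3)$, which is always below one, is replaced by exponents that tend to $r$.

The main tool is an Edgeworth expansion whose coefficients are expectations of fixed functions of the *empirical* moments. We derive it by Stein's method. Expansions by this method go back to [Bar86], and we use the Ornstein–Uhlenbeck solution of Stein's equation as in [Göt91], but with the empirical covariance matrix. To treat the discreteness of the resampling laws we adapt the averaging and grid argument of [Neu92].

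## 2. Assumptions and definitions

Let $\psi_1,\dots,\psi_N$ be independent random maps $\mathbb R^d\to\mathbb R^d$ with laws $P_1,\dots,P_N$. Each map is the gradient of a concave $C^\infty$ function. We write $\langle x\rangle=N^{-1}\sum_j x_j$. The parameter $\beta$ is estimated by a root $\hat\beta$ of $\langle\psi\rangle$, and we want intervals for $\theta=\lambda'\beta$. The dimension $d$ and the vector $\lambda\neq0$ are fixed. The main example is

$$Y_j=X_j'\beta+\varepsilon_j,\qquad \psi_j(\gamma)=\omega_jX_j(Y_j-X_j'\gamma), \tag{1}$$

with nonrandom regressors $X_j$ and weights $\omega_j\ge0$. For clustered data, $\psi_j$ is the sum of the scores in cluster $j$.

Put $s_j=\psi_j(\beta)$ and $A_j=-\nabla\psi_j(\beta)$. Let $Z_j$ be the sequence that lists $s_j$, the distinct entries of $A_j$, and all higher partial derivatives of $\psi_j$ at $\beta$. A hat denotes evaluation at $\hat\beta$ instead of $\beta$. The studentized statistic is

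$$T=\frac{\sqrt N(\lambda'\hat\beta-\theta)}{\hat V^{1/2}},\qquad \hat V=\big\langle(\lambda'\langle\hat A\rangle^{-1}\hat s)^2\big\rangle .$$

By concavity, a root with invertible $\langle\hat A\rangle$ is unique. If there is none, or if $\hat V=0$, we set $T$ and the statistics derived from it equal to zero.

A *model* consists of $P_1,\dots,P_N$ and $\beta$. A family of models, containing a set of models for each $N$, is *admissible* if it satisfies the following conditions. Each inequality is required uniformly over the family from some $N$ on.

**(A1)** $Es_j=0$ for every $j$.

**(A2)** There is $\delta>0$ such that, for all integers $p\ge1$ and all multi-indices $\nu$,
$$\Big\langle E\sup_{|\gamma-\beta|\le\delta}|\partial^\nu\psi(\gamma)|^p\Big\rangle\le C_{p,\nu}.$$

**(A3)** With $\Gamma=\langle EA\rangle$, $a=\Gamma^{-1}\lambda$ and $\sigma^2=\langle E(a's)^2\rangle$, we have $\det\Gamma\ge c_0$ and $\sigma^2\ge c_0$ for some $c_0>0$.

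**(A4)** For every integer $D\ge1$ there is $c_D>0$ such that
$$\big\langle\,|E\exp\{\mathrm i\tau(a's+Q(Z))\}|\,\big\rangle\le1-c_D\qquad\text{for } D^{-1}\le|\tau|\le N^D,\ Q\in\mathcal Q_D .$$
Here $\mathcal Q_D$ consists of the real polynomials of degree at most $D$ in the first $D$ coordinates whose coefficients are bounded by $DN^{-1/4}$.

To accommodate smoothing bias, we call a family *nearly admissible* if (A1) is weakened to $|\langle Es\rangle|\le CN^{-1/2}$. All $O$-terms below are uniform over the family in question.

Condition (A4) is related to the partial and weak Cramér conditions of [BR91, AP17]. It concerns only directions close to that of the influence function $a's_j$. In model (1) it follows from a condition on the errors alone.

**(E)** The $\varepsilon_j$ are independent with mean zero, and each of their moments is bounded uniformly. For some $c>0$, the law of each $\varepsilon_j$ dominates $c$ times Lebesgue measure on some interval of length $c$.

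**Lemma 2.1.** *Assume (A2) and (A3). Suppose that, for some $c_1>0$ and at least $c_1N$ indices $j$, the law of $Z_j$ dominates $c_1$ times the image of the uniform law on $[0,1]$ under a curve. Suppose that each coordinate of these curves is uniformly bounded in $C^1$, and that the derivative of $a's_j$ along the curve has modulus at least $c_1$. Then (A4) holds.*

*In particular, (1) is admissible under (E) if $X_j$ and $\omega_j$ are bounded and $\det\langle\omega XX'\rangle$ is bounded away from zero.*

We write $\eta=N^{-1/2}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-L})$ for every $L$. We write $Y\prec y_N$, or $Y=O_\prec(y_N)$, if for every $\epsilon>0$ we have $|Y|\le N^\epsilon y_N$ w.o.p.

Let $\xi_j$ list all nonconstant monomials in the coordinates of $Z_j$, except for the $d$ coordinates of $s_j$ themselves. Put

$$U=\sqrt N\langle s\rangle,\qquad M=\langle\xi\rangle,\qquad \hat M=\langle\hat\xi\rangle,\qquad \mu_j=E\xi_j,\qquad \mu=EM .$$

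Every expression below involves only finitely many coordinates. In a nearly admissible family, Rosenthal's inequality shows that $U$ and $\sqrt N(M-\mu)$ have bounded moments of all orders. Together with (A2) this gives, coordinatewise,

$$U\prec1,\qquad M-\mu\prec\eta,\qquad \max_j|Z_j|\prec1. \tag{2}$$

The vector $M$ contains $\bar A=\langle A\rangle$ and $\Sigma=\langle ss'\rangle$. Define

$$V(M)=\lambda'\bar A^{-1}\Sigma\bar A^{-1}\lambda,\qquad v(M)=V^{-1/2}\bar A^{-1}\lambda,\qquad W=v(M)'U .$$

Then $v'\Sigma v=1$. Let $\mathcal A$ be the algebra of functions generated by $1/\det\bar A$, $V^{-1/2}$ and the coordinates of $M$, which we regard as independent variables. It is closed under differentiation.

Under an expectation sign, functions involving $M$ are set to zero unless $\det\bar A\ge1/N$ and $V\ge1/N$. The second moments of all functions used below then grow at most polynomially in $N$. By the Cauchy–Schwarz inequality we may therefore restrict expectations to any event that holds w.o.p.

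## 3. Edgeworth expansions for studentized statistics

**Definition 3.1.** A statistic $S$, that is, a function of the maps $\psi_j(\beta+\cdot)$ with values in $[-\infty,\infty]$, is *regular* if

$$S=W+\sum_{k=1}^K\eta^kp_k(U,M)+O_\prec(\eta^{K+1})$$

for every $K$ and in every nearly admissible family. The $p_k(u,M)$ are fixed polynomials in $u$ with coefficients in $\mathcal A$, and $p_k(-u,M)=(-1)^{k+1}p_k(u,M)$.

The statistic $T$ is regular by Lemma 6.1. We shall see that its bootstrap transforms are regular too.

**Proposition 3.1.** *Let $S$ be regular. There are polynomials $R_k(t,M)$ in $t$ with coefficients in $\mathcal A$, determined by $p_1,\dots,p_k$ alone, such that in every admissible family and for every $K$*

$$P(S\le t)=\Phi(t)+\phi(t)\sum_{k=1}^K\eta^k\,ER_k(t,M)+O(\eta^{K+1}) \tag{3}$$

*uniformly in $t$. They have the following properties.*

*(a) $R_k(-t,M)=(-1)^{k+1}R_k(t,M)$.*

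*(b) Let $q(t,M)$ be a polynomial in $t$ with coefficients in $\mathcal A$ and the parity in (a). If $q(v'u,M)$ is added to $p_k$ and $p_1,\dots,p_{k-1}$ are unchanged, then $R_k$ becomes $R_k-q$.*

The same polynomials $R_k$ serve for all choices of $P_1,\dots,P_N$. We use this to compare the general case with the i.i.d. case.

A mixed moment of $M-\mu$ is a sum over partitions of its factors into blocks of size at least two. A block of size $l$ contributes $N^{1-l}$ times the corresponding joint cumulant of $\xi_j$, averaged over $j$. For i.i.d. data these cumulants are polynomials in $\mu$. Taylor's formula then gives, for $f\in\mathcal A$,

$$Ef(M)=\sum_{2i\le K}\eta^{2i}(\mathcal T_if)(\mu)+O(\eta^{K+1}). \tag{4}$$

Here $\mathcal T_0$ is the identity and $\mathcal T_i$ is a differential operator of order at most $2i$ with polynomial coefficients. For a polynomial $f$, the sum over all $i$ is finite and exact. Thus the usual i.i.d. Edgeworth polynomials of $S$ are $q_k(t,\mu)$, where

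$$q_k=\sum_{0\le 2i<k}\mathcal T_iR_{k-2i}. \tag{5}$$

For general $P_1,\dots,P_N$, the vector $\mu$ consists of the moments of the mixture $\bar P=N^{-1}\sum_jP_j$. Put $\mathcal D_0f=f(\mu)$ and

$$\mathcal D_lf=\frac{(N-l)!}{N!}\sum_{j_1<\dots<j_l}D^lf(\mu)[\mu_{j_1}-\mu,\dots,\mu_{j_l}-\mu].$$

**Theorem 3.1.** *Let $S$ be regular and assume (A1)–(A4).*

*(i) We have $\mathcal D_1=0$, the coefficients of $\mathcal D_l$ are $O(\eta^l)$, and for every $K$, uniformly in $t$,*

$$P(S\le t)=\Phi(t)+\phi(t)\sum_{\substack{k\ge1,\ l\ge0\\ k+l\le K}}\eta^k\,\mathcal D_lq_k(t,\cdot)+O(\eta^{K+1}). \tag{6}$$

*(ii) Suppose that $q_1,\dots,q_{k-1}$ vanish at the moment vectors of all mixtures of $P_1,\dots,P_N$ whose weights are sufficiently close to $1/N$. Then*

$$P(S\le t)=\Phi(t)+\phi(t)\{\eta^kq_k(t,\mu)+\eta^{k+1}q_{k+1}(t,\mu)\}+O(\eta^{k+2}).$$

*If $k$ is even and the hypothesis holds for the even indices below $k$, then $P(|S|\le t)=2\Phi(t)-1+O(\eta^k)$ for $t\ge0$.*

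Part (ii) is a transfer principle. If a correction removes the first i.i.d. Edgeworth terms of a regular statistic throughout a convex class of laws, it has the same order of accuracy when each observation has a different law from that class. Even the leading error is that of an i.i.d. sample from $\bar P$.

## 4. Confidence intervals

We consider two resampling schemes. In both, the true parameter of the bootstrap model is $\hat\beta$.

In the *pairs bootstrap*, $\psi_1^*,\dots,\psi_N^*$ are drawn with replacement from $\psi_1,\dots,\psi_N$.

The *wild bootstrap* is defined for linear models, by which we mean $\psi_j(\beta+\gamma)=s_j-A_j\gamma$. It takes $\psi_j^*(\hat\beta+\gamma)=w_j\hat s_j-A_j\gamma$. The $w_j$ are independent copies of a variable $w$ with mean zero, variance one and finite moments of all orders. Lattice laws are allowed.

**Proposition 4.1.** *For every nearly admissible family there is an admissible family that contains the pairs bootstrap model w.o.p. Within linear models, the same holds for the wild bootstrap.*

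Hence (3) is available in the bootstrap world. The next lemma describes the effect of transforming a statistic by an estimate of its distribution function.

**Lemma 4.1.** *Let $S$ be regular, and let $H$ be a $[0,1]$-valued function determined by the maps $\psi_j(\hat\beta+\cdot)$. Suppose that for every $K$ and in every nearly admissible family, w.o.p.,*

$$\sup_t\Big|H(t)-\Phi(t)-\phi(t)\sum_{k=1}^K\eta^kq_k^*(t,\hat M)\Big|\le C_K\eta^{K+1}, \tag{7}$$

*where the $q_k^*$ are fixed polynomials in $t$ with coefficients in $\mathcal A$ and the parity in Proposition 3.1(a). Then $\Phi^{-1}(H(S))$ is regular. If $q_1^*=\dots=q^*_{k-1}=0$, its first $k$ polynomials in (3) are $R_1,\dots,R_{k-1},R_k-q_k^*$.*

### 4.1. Intervals based on the iterated pairs bootstrap

We use prepivoting [Ber87]. Starting from $T_0=\tilde T_0=T$, let

$$T_b=\Phi^{-1}(H_b(T_{b-1})),\qquad H_b(t)=P^*(T_{b-1}^*\le t),$$

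$$\tilde T_b=\Phi^{-1}(\tilde H_b(\tilde T_{b-1})),\qquad \tilde H_b(t)=\tfrac12+\tfrac12\operatorname{sgn}(t)\,P^*(|\tilde T^*_{b-1}|\le|t|).$$

With $t_\alpha=\Phi^{-1}(1-\alpha)$, define

$$I_b=\{\theta:T_b\le t_\alpha\},\qquad J_b=\{\theta:|\tilde T_b|\le t_{\alpha/2}\}.$$

The functions $H_b$ and $\tilde H_b$ are nondecreasing and do not involve $\theta$. So $I_b$ is a one-sided interval and $J_b$ is an interval symmetric about $\lambda'\hat\beta$. The case $b=1$ gives the percentile-$t$ intervals, and $b=2$ gives the double bootstrap.

**Theorem 4.1.** *Assume (A1)–(A4). For every fixed $b\ge0$, uniformly in $\alpha\in(0,1)$,*

$$P(\theta\in I_b)=1-\alpha+O(N^{-(b+1)/2}),\qquad P(\theta\in J_b)=1-\alpha+O(N^{-(b+1)}).$$

*In particular, this holds in the fixed design model (1) under the conditions of Lemma 2.1.*

*Proof.* We show by induction that $T_b$ is regular and that its polynomials $R_1,\dots,R_b$ vanish identically. For $b=0$ this is Lemma 6.1.

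Assume the claim for $T_{b-1}$. The bootstrap model is i.i.d. with moment vector $\hat M$. By Proposition 4.1 and (3)–(5), $H_b$ satisfies (7) with $q_k^*=q_k$, the i.i.d. polynomials of $T_{b-1}$. By (5), $q_1=\dots=q_{b-1}=0$ and $q_b=R_b$. Lemma 4.1 gives the claim for $T_b$, and (3) gives the first assertion.

By parity, $\tilde H_b$ satisfies (7) with $q_k^*=q_k$ for even $k$ and $q_k^*=0$ for odd $k$, where the $q_k$ now belong to $\tilde T_{b-1}$. In (5), an even index $k$ involves only even indices. The same induction therefore shows that $\tilde T_b$ is regular with $R_2=R_4=\dots=R_{2b}=0$. The terms of odd index cancel in $P(|\tilde T_b|\le t)$, so the error is $O(\eta^{2b+2})$. $\square$

### 4.2. Comparison with the wild bootstrap

Let $J_b^w$ be defined like $J_b$, with the wild bootstrap at every level. Put $\kappa_l=\sigma^{-l}\langle E(a's)^l\rangle$.

**Theorem 4.2.** *Assume (A1)–(A4) for a linear model with nonrandom $A_j$. For every fixed $b\ge1$, uniformly in $\alpha$ and with $t=t_{\alpha/2}$,*

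$$P(\theta\in J_b^w)=1-\alpha+\frac{2\phi(t)}N\Big\{(1-Ew^4)^b\kappa_4\frac{t^3-3t}{12}-\big(1-(Ew^3)^2\big)^b\kappa_3^2\frac{t^5+2t^3-3t}{18}\Big\}+O(N^{-2}).$$

Since $Ew^4\ge1+(Ew^3)^2$, the two factors raised to the power $b$ cannot both vanish. Also $\kappa_4\ge1$, and the two polynomials are linearly independent. So if $\kappa_3$ stays away from zero, the maximal error over $\alpha$ has exact order $N^{-1}$ for every $w$ and every $b$. For $b=1$ this is the obstruction found in [DMN19].

### 4.3. Confidence intervals for $m(x_0)$

As in [Neu92], let $Y_i=m(x_i)+\varepsilon_i$ for $i=1,\dots,n$. The $x_i$ are the $(i-\frac12)/n$-quantiles of a positive continuous density on $[0,1]$, and $x_0\in(0,1)$ is fixed. Assume $|m^{(r)}|\le C$ on a fixed neighbourhood of $x_0$, where $r\ge1$.

We keep the $N\asymp nh$ observations with $|x_j-x_0|\le h$ and fit a local polynomial. That is, we use the maps $\psi_j$ of (1) with

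$$u_j=(x_j-x_0)/h,\qquad X_j=(1,u_j,\dots,u_j^{r-1})',\qquad \omega_j=\omega(u_j),\qquad \lambda=(1,0,\dots,0)'.$$

The kernel $\omega\ge0$ is continuous on $[-1,1]$ and not identically zero. The intervals $I_b$ and $J_b$ are computed by resampling the $N$ pairs $(x_j,Y_j)$.

**Theorem 4.3.** *Assume in addition (E), $nh\to\infty$ and $nh^{2r+1}=O(1)$. For every fixed $b\ge0$ and $\epsilon>0$,*

$$P(m(x_0)\in I_b)=1-\alpha+O\big((nh)^{1/2}h^r+(nh)^{-(b+1)/2}\big),$$

$$P(m(x_0)\in J_b)=1-\alpha+O\big(nh^{2r+1}+(nh)^\epsilon h^r+(nh)^{-(b+1)}\big).$$

*For $h\asymp n^{-(b+2)/(2r+b+2)}$ the first error is $O(n^{-r(b+1)/(2r+b+2)})$. For $h\asymp n^{-(b+1)/(r+b+1)}$ the second is $O(n^{-r(b+1)/(r+b+1)+\epsilon})$.*

## 5. Discussion

1) For $b=1$ the one-sided rate in Theorem 4.3 is that of [Neu92], and every further iteration improves it. Our smoothness condition on the error laws is somewhat stronger than the Cramér condition used there. For $b=0$ the two-sided exponent is, up to $\epsilon$, the exponent $r/(r+1)$ that [CCF22] show to be optimal within their class of Wald intervals for i.i.d. pairs. One pairs bootstrap raises it to $2r/(r+2)$, again up to $\epsilon$.

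2) Formula (6) locates the terms that cannot be estimated. For the studentized mean with $\sigma=1$ we have $q_1=\kappa_3(2t^2+1)/6$. With $\sigma_j^2=E\varepsilon_j^2$,

$$\mathcal D_2\kappa_3=\frac1{N(N-1)}\sum_j\Big\{\frac32(\sigma_j^2-1)E\varepsilon_j^3-\frac{15}8\kappa_3(\sigma_j^2-1)^2\Big\}.$$

If each error law is chosen at random from two candidates, the data are exactly i.i.d. from the mixture, for which this term is zero. So no method can recover the term in general. The iterated bootstrap does not need to, because the term disappears together with $q_1$.

3) Regularity in Theorem 3.1 cannot be replaced by symmetry in the observations. Suppose the $N$ design points are distinct. An i.i.d. sample of size $N$ from any mixture of the $P_j$ has distinct design points with probability at most $N!/N^N$, whereas the actual sample always does. A symmetric statistic can behave arbitrarily on this event.

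4) The results are asymptotic, for fixed $d$ and $b$, and they ignore Monte Carlo error. With few clusters the pairs bootstrap can perform poorly; see the discussion in [GU26]. In Theorem 4.3 iteration does not reduce the bias. The faster rates therefore require smaller bandwidths, and hence longer intervals. We do not claim that these rates are minimax.

## 6. Appendix

**Lemma 6.1.** *In a nearly admissible family $\hat\beta$ exists w.o.p. For every $K$ and $f\in\mathcal A$,*

$$\hat\beta-\beta=\sum_{k=1}^K\eta^k\gamma_k(U,M)+O_\prec(\eta^{K+1}),\qquad f(\hat M)=f(M)+\sum_{k=1}^K\eta^kf_k(U,M)+O_\prec(\eta^{K+1}).$$

*Here $\gamma_k$ and $f_k$ are homogeneous polynomials of degree $k$ in $U$ with coefficients in $\mathcal A$, and $\gamma_1=\bar A^{-1}U$. In particular, $T$ is regular.*

*Proof.* By Rosenthal's and Markov's inequalities, the empirical averages of the suprema in (A2) are bounded w.o.p., and their maxima over $j$ are $\prec1$. By (2) and (A3), $\bar A^{-1}$ is bounded w.o.p. Hence, w.o.p., the map $\gamma\mapsto\gamma+\bar A^{-1}\langle\psi(\beta+\gamma)\rangle$ is a contraction of the ball of radius $2\eta|\bar A^{-1}U|$ about zero. Its fixed point is $\gamma=\hat\beta-\beta\prec\eta$. Taylor's formula gives

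$$\gamma=\bar A^{-1}\Big(\eta U+\sum_{2\le|\nu|\le K}\langle\partial^\nu\psi(\beta)\rangle\frac{\gamma^\nu}{\nu!}\Big)+O_\prec(\eta^{K+1}).$$

Substituting this relation into itself $K$ times yields the first expansion.

Each coordinate of $\hat Z_j$ equals its Taylor polynomial in $\gamma$, which is linear in $Z_j$, up to $O_\prec(\eta^{K+1})$ uniformly in $j$. Multiplying these polynomials and averaging over $j$ expands $\hat M$. A Taylor expansion of $f$ gives the second assertion. Finally, $T=\eta^{-1}\lambda'\gamma\,V(\hat M)^{-1/2}$. $\square$

*Proof of Lemma 2.1.* Fix $D$ and let $N$ be large. Along each of the curves, the derivative of $a's_j+Q(Z_j)$ has modulus between $c_1/2$ and a constant $C$. The law of this variable therefore dominates $c_1/C$ times Lebesgue measure on an interval of length $c_1/2$. So the modulus of its characteristic function is bounded away from one on $|\tau|\ge1/D$. This gives (A4).

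In model (1), conditions (A1) and (A2) are clear. The average $\langle\omega(a'X)^2\rangle=\lambda'\Gamma^{-1}\lambda$ is bounded below, and $a$, $X_j$, $\omega_j$ are bounded. Hence $|\omega_ja'X_j|$ is bounded below for a fixed fraction of the indices. By (E) the error variances are bounded below, which gives (A3). The intervals in (E) lie in a bounded set, because the variances are bounded above. Letting $\varepsilon_j$ run through its interval gives the required curve. $\square$

*Proof of Proposition 3.1.* Fix $K\ge1$ and let $\tilde S=W+\sum_{k\le K}\eta^kp_k(U,M)$, set to zero unless $\det\bar A\ge1/N$ and $V\ge1/N$. We treat its characteristic function at low and at high frequencies, and then invert.

**1) Low frequencies.** Put $z=\mathrm i\tau$. Let $\mathcal C$ be the class of finite sums of functions

$$G(u,M)=\int_{[0,1]^l}\Pi(z,u,\rho_1,\dots,\rho_l,M)\exp\{\varrho z\,v'u+(1-\varrho^2)z^2/2\}\,d\rho_1\cdots d\rho_l .$$

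Here $l\ge0$, $\varrho=\rho_1\cdots\rho_l$ (so $\varrho=1$ if $l=0$), and $\Pi$ is a polynomial in $z,u,\rho_1,\dots,\rho_l$ with coefficients in $\mathcal A$. This class is closed under differentiation in $u$ and $M$. The exponential has modulus at most one.

For $\rho\in[0,1]$ and $\zeta\sim\mathcal N(0,\Sigma)$, put

$$O_\rho G(u,M)=E_\zeta\, G(\rho u+\sqrt{1-\rho^2}\,\zeta,M).$$

Since $v'\Sigma v=1$, this operation replaces $\varrho$ by $\varrho\rho$ in the exponential. It replaces $\Pi$, as a function of $u$, by

$$E_\zeta\,\Pi\big(\rho u+(1-\rho^2)\varrho z\Sigma v+\sqrt{1-\rho^2}\,\zeta\big).$$

Odd Gaussian moments vanish and even ones are polynomials in $\Sigma$. So this is again a polynomial with coefficients in $\mathcal A$, now also in $\rho$. In particular it is smooth in $M$ even where $\Sigma$ is singular.

It follows that $\bar G=O_0G$ is $e^{z^2/2}$ times a polynomial in $z$ with coefficients in $\mathcal A$. It also follows that the components of $g=\int_0^1O_\rho\nabla_uG\,d\rho$ belong to $\mathcal C$. Gaussian integration by parts gives

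$$\frac d{d\rho}O_\rho G=u'O_\rho\nabla_uG-\rho\operatorname{tr}(\Sigma\,O_\rho\nabla_u^2G).$$

Integrating over $\rho$ and using $\nabla_uO_\rho=\rho O_\rho\nabla_u$, we obtain Stein's equation

$$G-\bar G=u'g-\operatorname{tr}(\Sigma\nabla_ug). \tag{8}$$

The pair $(U-\eta s_j,\,M-\eta^2\xi_j)$ does not involve observation $j$. By independence and (A1),

$$0=\eta^{-1}E\,\frac1N\sum_js_j'\,g(U-\eta s_j,\,M-\eta^2\xi_j). \tag{9}$$

Expand (9) in powers of $\eta$ around $(U,M)$. The first two terms are $U'g$ and $-\operatorname{tr}(\Sigma\nabla_ug)$, whose sum is $G-\bar G$ by (8). The remaining terms are $-\eta^k\mathcal L_kG$ for $k\ge1$, where

$$\mathcal L_kG=-\sum_{i+2l=k+1}\frac{(-1)^{i+l}}{i!\,l!}\,\frac1N\sum_j(s_j\cdot\partial_u)^i(\xi_j\cdot\partial_M)^l\,s_j'g .$$

Every monomial in $Z_j$ that is averaged here has degree at least two, so its average is a coordinate of $M$. Hence $\mathcal L_k$ is a linear map of $\mathcal C$ into itself, and it depends neither on $N$ nor on the laws $P_j$.

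W.o.p., $M$ and all the points $M-\eta^2\xi_j$ lie in a small ball about $\mu$ on which $\det\bar A$ and $V$ are bounded below. On this event the Taylor remainder in (9) is at most $\eta^{K+1}(1+|\tau|)^C$ times a polynomial in $|U|$ and in empirical absolute moments of the $Z_j$. That polynomial has bounded expectation. Therefore

$$EG(U,M)=E\bar G(M)+\sum_{k=1}^K\eta^kE\mathcal L_kG(U,M)+O\big((1+|\tau|)^C\eta^{K+1}\big). \tag{10}$$

Now expand $e^{z\tilde S}=\sum_{k\le K}\eta^kG_k(U,M)$, with a remainder of the same size in expectation. Here $G_0=e^{zv'u}$, and $G_k$ is $G_0$ times a polynomial in $zp_1,\dots,zp_k$. Repeated use of (10) gives

$$Ee^{z\tilde S}=e^{z^2/2}\Big(1+\sum_{k=1}^K\eta^kE\pi_k(z,M)\Big)+O\big((1+|\tau|)^C\eta^{K+1}\big), \tag{11}$$

where

$$e^{z^2/2}\pi_k=\sum O_0\mathcal L_{k_1}\cdots\mathcal L_{k_l}G_{k_0}. \tag{12}$$

The sum runs over $l\ge0$, $k_0\ge0$ and $k_1,\dots,k_l\ge1$ with $k_0+\dots+k_l=k$. The exponent $C$ depends only on $K$ and $p_1,\dots,p_K$.

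At $z=0$ we have $G_0=1$ and $G_k=0$ for $k\ge1$, so $\pi_k(0,M)=0$. Define $R_k$ by replacing each power $z^l$ in $\pi_k$ by $-He_{l-1}(t)$, where $He_l$ is the Hermite polynomial. Then $\phi R_k$ has Fourier–Stieltjes transform $e^{z^2/2}\pi_k$.

Under $(z,u)\mapsto(-z,-u)$ the function $G_k$ has parity $(-1)^k$, and $\mathcal L_k$ multiplies parity by $(-1)^k$. This proves (a). The change in (b) leaves $G_0,\dots,G_{k-1}$ unchanged and adds $zq(v'u,M)e^{zv'u}$ to $G_k$. It therefore adds

$$\int ze^{zt}q(t,M)\phi(t)\,dt=-\int e^{zt}\,d(q\phi)$$

to (12). This proves (b).

**2) High frequencies.** We show that for all $\epsilon\in(0,\frac12)$ and all $L$,

$$\sup_{N^\epsilon\le|\tau|\le N^K}|Ee^{\mathrm i\tau\tilde S}|=O(N^{-L}). \tag{13}$$

Let $\Xi$ be the vector formed by $U$ and the finitely many relevant coordinates of $\sqrt N(M-\mu)$. Since $v(\mu)=a/\sigma$, we can write $\tilde S=a'U/\sigma+\Theta(\Xi)$. The function $\Theta$ consists of $(v(M)-v(\mu))'U$ and the terms $\eta^kp_k$. For a sufficiently small $\epsilon_1>0$, all its derivatives are therefore $O(N^{-1/3})$ on the ball of radius $2N^{\epsilon_1}$.

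Let $\chi$ be a fixed smooth function that equals one on the unit ball and vanishes outside the ball of radius two. Put $f(x)=\chi(N^{-\epsilon_1}x)e^{\mathrm i\tau\Theta(x)}$, and write $f(x)=\int\hat f(y)e^{\mathrm iy'x}dy$. By (2),

$$Ee^{\mathrm i\tau\tilde S}=\int\hat f(y)\,E\exp\{\mathrm i\tau a'U/\sigma+\mathrm iy'\Xi\}\,dy+O(N^{-L}). \tag{14}$$

Integration by parts gives, for every $l\ge0$,

$$|\hat f(y)|\le C_lN^{\epsilon_1\dim\Xi}\Big(\frac{1+|\tau|N^{-1/3}}{|y|}\Big)^l .$$

Put $y_0=N^{\epsilon/2}+|\tau|N^{-1/4}$. This exceeds $1+|\tau|N^{-1/3}$ by a factor that is a positive power of $N$. Taking $l$ large, we see that the region $|y|>y_0$ contributes $O(N^{-L})$ to (14).

For $|y|\le y_0$, the expectation under the integral has modulus

$$\prod_j|E\exp\{\mathrm i\vartheta(a's_j+Q(Z_j))\}|,\qquad\vartheta=\tau\eta/\sigma .$$

Here $Q$ is a polynomial of bounded degree in finitely many coordinates, with coefficients at most $\sigma y_0/|\tau|=o(1)$.

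For any variable $Y$ with an independent copy $Y'$,

$$|Ee^{\mathrm i\vartheta Y}|^2\le\exp\{-\vartheta^2\operatorname{Var}Y+|\vartheta|^3E|Y-Y'|^3/6\}.$$

By (A1)–(A3), the product is thus at most $\exp(-c\tau^2)$ when $|\vartheta|\le\vartheta_0$, for a small constant $\vartheta_0$. When $|\vartheta|>\vartheta_0$ we have $|\tau|\ge c\sqrt N$, so the coefficients of $Q$ are $O(N^{-1/4})$. Then (A4) and the inequality of arithmetic and geometric means bound the product by $(1-c_D)^N$ for a suitable $D$. Since $\int_{|y|\le y_0}|\hat f|$ grows at most polynomially in $N$, (13) follows.

**3) Inversion.** Let $F_K$ be the main term of (3) and $\hat F_K$ its Fourier–Stieltjes transform. The derivative of $F_K$ is bounded. Esseen's smoothing inequality [Fel71, Section XVI.3] gives

$$\sup_t|P(\tilde S\le t)-F_K(t)|\le C\int_{|\tau|\le N^K}\frac{|Ee^{\mathrm i\tau\tilde S}-\hat F_K(\tau)|}{|\tau|}\,d\tau+CN^{-K}.$$

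On $|\tau|\le N^{-K}$ the integrand is bounded, because $E|\tilde S|=O(1)$. On $N^{-K}\le|\tau|\le N^\epsilon$ we use (11). On the rest we use (13) and the Gaussian decay of $\hat F_K$. For small $\epsilon$ the total is $O(\eta^{K+1/2})$.

Since $S-\tilde S\prec\eta^{K+1}$ and $F_K'$ is bounded, the same bound holds for $S$. Applying it with $K+1$ in place of $K$ gives (3). $\square$

*Proof of Theorem 3.1.* The sum defining $\mathcal D_l$ is the $l$-th elementary symmetric function of the commuting operators $(\mu_j-\mu)\cdot\partial$. By Newton's identities it is a polynomial in their power sums. The first power sum is zero, and the others have coefficients $O(N)$ by (A2). Each nonzero product of power sums has at most $l/2$ factors. Hence $\mathcal D_1=0$, and $\mathcal D_l$ has coefficients $O(N^{l/2-l})$.

Let $f\in\mathcal A$, and let $\tilde f$ be its Taylor polynomial of degree $p$ at $\mu$. Then $Ef(M)=E\tilde f(M)+O(\eta^{p+1})$. Integrating $\tilde f(M)$ against a product of $N$ signed measures defines a symmetric multilinear form $\Lambda$. With $\Delta_j=P_j-\bar P$,

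$$E\tilde f(M)=\Lambda(P_1,\dots,P_N)=\sum_l\sum_{j_1<\dots<j_l}\Lambda(\Delta_{j_1},\dots,\Delta_{j_l},\bar P,\dots,\bar P).$$

(An expansion of this kind around the mixture is used in [HN24] to bound divergences.) Each summand is $(N-l)!/N!$ times the $l$-th derivative of $P\mapsto\Lambda(P,\dots,P)$ at $\bar P$, in the directions $\Delta_{j_1},\dots,\Delta_{j_l}$.

For a mixture $P$ with moment vector $\mu_P$, the exact form of (4) gives $\Lambda(P,\dots,P)=\sum_i\eta^{2i}(\mathcal T_i\tilde f)(\mu_P)$. Consequently

$$E\tilde f(M)=\sum_{i,l}\eta^{2i}\,\mathcal D_l\mathcal T_i\tilde f ,$$

a sum with boundedly many nonzero terms. The terms with $2i+l>p$ are $O(\eta^{p+1})$. The others involve only derivatives of order at most $p$ at $\mu$, so in them $\tilde f$ may be replaced by $f$.

We apply this to the coefficients of $R_k$ in (3), with $p=K-k$, and collect terms by (5). This gives (6).

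Under the hypothesis of (ii), all derivatives of $q_1,\dots,q_{k-1}$ at $\mu$ in the directions $\mu_j-\mu$ vanish. So (ii) follows from (6), using parity for the last assertion. $\square$

*Proof of Proposition 4.1.* Condition (A1) holds in the bootstrap model because $\langle\hat s\rangle=0$ for the pairs scheme and $Ew=0$ for the wild scheme. By Lemma 6.1 and its proof, each inequality in (A2) holds w.o.p., with $\delta/2$ and suitable nonrandom constants. So does (A3), with $c_0/2$. Moreover, $a^*=\langle\hat A\rangle^{-1}\lambda$ satisfies $a^*-a\prec\eta$.

For (A4) we first show that, for every $D$, w.o.p.

$$\big|\big\langle\exp\{\mathrm i\tau(a's+Q(Z))\}\big\rangle\big|\le1-c_D/2\quad\text{for all }D^{-1}\le|\tau|\le N^D,\ Q\in\mathcal Q_D. \tag{15}$$

For fixed $(\tau,Q)$, (A4) and Hoeffding's inequality give the bound $1-3c_D/4$ outside an event of exponentially small probability. By (2), the left side is w.o.p. Lipschitz in $\tau$ and in the coefficients of $Q$, with a constant that is polynomial in $N$. A union bound over a grid of polynomial size proves (15).

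*Pairs bootstrap.* Replace $\hat Z_j$ by its Taylor polynomial of sufficiently high degree, as in Lemma 6.1. W.o.p., for all $Q\in\mathcal Q_D$ and all $j$,

$$a^{*\prime}\hat s_j+Q(\hat Z_j)=a's_j+\tilde Q(Z_j)+O(N^{-D-1}).$$

Here $\tilde Q\in\mathcal Q_{D'}$ depends on the data but not on $j$, and $D'\ge D$ is nonrandom. The bootstrap characteristic function is the average over $j$ of the exponentials of $\mathrm i\tau$ times the left side. By (15) for $D'$, its modulus is at most $1-c_{D'}/3$.

*Wild bootstrap.* Let $\varphi_j$ be the $j$-th characteristic function in (A4) for the bootstrap model, and let $w'$ be an independent copy of $w$. Then

$$\langle|\varphi|^2\rangle=E_{w,w'}\big\langle\exp\{\mathrm i\tau[(w-w')a^{*\prime}\hat s+Q(w\hat s,A)-Q(w'\hat s,A)]\}\big\rangle .$$

For a large constant $C$, the event $\{|w|,|w'|\le C,\ |w-w'|\ge1/C\}$ has a probability $p_0>0$. On this event the square bracket equals $(w-w')(a's_j+\tilde Q(Z_j))$ with $\tilde Q\in\mathcal Q_{D'}$, for a large nonrandom $D'$. By (15), $\langle|\varphi|\rangle^2\le\langle|\varphi|^2\rangle\le1-p_0c_{D'}/2$.

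We now have countably many inequalities with nonrandom constants, each of which holds w.o.p. Choose $k_N\to\infty$ so slowly that, for large $N$, the first $k_N$ of them hold together with probability at least $1-N^{-k_N}$. The models that satisfy (A1) and these $k_N$ inequalities form the required admissible family. $\square$

*Proof of Lemma 4.1.* Fix $K$ and $L$. Truncating the $s_j$ at $N^{1/4}$ and applying Bernstein's inequality gives $|U|\le C\sqrt{\log N}$ outside an event of probability $O(N^{-L})$. Since $S-W\prec\eta$, the same holds for $S$ with a larger $C$. Outside this event $1/\phi(S)$ is at most a fixed power of $N$. Using (7) at a sufficiently high order, we obtain there

$$H(S)=\Phi(S)+\phi(S)x,\qquad x=\sum_{k\le K}\eta^kq_k^*(S,\hat M)+O\big(\eta^{K+1}(\log N)^{C'}\big).$$

Let $\Psi(t,x)=\Phi^{-1}(\Phi(t)+\phi(t)x)$. By induction, $\partial_x^l\Psi$ is a polynomial in $\Psi$ times $(\phi(t)/\phi(\Psi))^l$. If $|x|(1+|t|)$ is small, then $|\Psi-t|\le2|x|$ and $\phi(t)/\phi(\Psi)\le2$. Hence

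$$\Psi(t,x)=t+x+\tfrac12tx^2+\cdots$$

has a Taylor expansion in $x$ with coefficients polynomial in $t$. The remainder after degree $K$ is $O((1+|t|)^K|x|^{K+1})$.

We insert the expansion of $S$ and those of Lemma 6.1 into $\Psi(S,x)$. The resulting series does not depend on $L$, and it has the form and the remainder required in Definition 3.1.

It remains to check parity. Under $(\eta,U)\mapsto(-\eta,-U)$ the series of $S$ is odd and that of $\hat M$ is even. So the series of $x$ is odd. Since $\Psi(-t,-x)=-\Psi(t,x)$, the new series is odd, as required.

If $q_1^*=\dots=q_{k-1}^*=0$, the new series differs from that of $S$ by $\eta^kq_k^*(W,M)$ and higher powers of $\eta$. Proposition 3.1(b) completes the proof. $\square$

*Proof of Theorem 4.2.* We restrict all definitions to linear models, so that $Z_j=(s_j,A_j)$. The preceding proofs are unaffected. By the *degree* of a coordinate of $M$ we mean the degree of its monomial in $s$. Let $B$ multiply each coordinate of degree $l$ by $Ew^l$, and put $(Bf)(M)=f(BM)$. Since $B$ fixes $\bar A$ and $\Sigma$, it maps $\mathcal A$ into itself.

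In the wild bootstrap model $E^*M^*=B\hat M$. Each averaged joint cumulant of the $\xi_j^*$ is a constant times a coordinate of $\hat M$. The argument for (4) therefore expands $E^*f(M^*)$ in even powers of $\eta$, with coefficients in $\mathcal A$ evaluated at $\hat M$ and leading term $(Bf)(\hat M)$.

By Propositions 3.1 and 4.1, $\tilde H_b$ then satisfies (7) with $q_1^*=0$ and $q_2^*=BR_2$, where $R_2$ belongs to the preceding statistic. By Lemma 4.1, each iteration preserves regularity and replaces $R_2$ by $(1-B)R_2$. Since $Ef(M)=f(\mu)+O(\eta^2)$, we obtain

$$P(\theta\in J_b^w)=1-\alpha+2\eta^2\phi(t)\big((1-B)^bR_2\big)(t,\mu)+O(\eta^4), \tag{16}$$

where $R_2$ now belongs to $T$.

Because the $A_j$ are nonrandom, all coordinates of degree one vanish at the points $\mu,B\mu,B^2\mu,\dots$. The coordinates of degrees zero and two are the same at all these points. So in computing (16) we may discard every term of $R_2$ that has a factor of degree one, and every term that involves no degree above two. By (12),

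$$e^{z^2/2}\pi_2=O_0\big(G_2+\mathcal L_1G_1+\mathcal L_2G_0+\mathcal L_1\mathcal L_1G_0\big).$$

We have $T=W(\hat V/V)^{-1/2}$ and $\hat s_j=s_j-\eta A_j\bar A^{-1}U$. Hence $p_1$ and $p_2$ involve no degree above two, and $p_1$ is a linear form in the coordinates of degree one. So $G_2$ can be discarded. In $\mathcal L_1G_1$ the factor of degree one either survives, or is differentiated and replaced by a factor of degree two. This term can be discarded as well.

In the last two terms, a derivative with respect to $\bar A$ creates a factor of degree two in $\mathcal L_2$ and a factor of degree one in $\mathcal L_1$. By the same reasoning, all such contributions can be discarded.

What remains is the recursion for $G_0$ with $\bar A$ held fixed. This is the one-dimensional recursion for the self-normalized sum of the scalars $\lambda'\bar A^{-1}s_j$. Its result is a fixed function of $t$ and of their standardized third and fourth moments, the same for all designs. We can therefore read it off from the studentized mean of an i.i.d. sample. There the second Edgeworth polynomial is [Hal92, Section 2.6]

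$$\kappa_4\frac{t^3-3t}{12}-\kappa_3^2\frac{t^5+2t^3-3t}{18}-\frac{t^3}2 .$$

The operator $B$ multiplies $\kappa_4$ by $Ew^4$ and $\kappa_3^2$ by $(Ew^3)^2$, and it fixes the last term. Inserting this in (16) gives the assertion. $\square$

*Proof of Theorem 4.3.* Let $\beta$ have the coordinates $h^lm^{(l)}(x_0)/l!$ for $0\le l<r$. Then $\theta=m(x_0)$ and $Y_j=X_j'\beta+\varepsilon_j+e_j$, with nonrandom $e_j=O(h^r)=O(\eta)$. The matrix $\langle\omega XX'\rangle$ converges to a positive definite limit.

We use a superscript $0$ for the data with the $e_j$ removed. These data form an admissible family by Lemma 2.1. The actual data form a nearly admissible family, since the verification of (A2)–(A4) did not use that the errors are centred.

The difference $U-U^0$ is nonrandom and of order $\sqrt Nh^r$. Also $M-M^0\prec h^r$ and $v(M)-v(\mu^0)\prec\eta$. Put $\Delta=v(\mu^0)'(U-U^0)$, a nonrandom number of order $\sqrt Nh^r$. Then $W-W^0=\Delta+O_\prec(h^r)$, and each term $\eta^kp_k$ changes by $O_\prec(h^r)$. Hence, for every regular $S$ and every $K$,

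$$S=S^0+\Delta+O_\prec(h^r+\eta^{K+1}).$$

Let $F_K$ be the main term of (3) for $S^0$. Then, uniformly in $t$,

$$P(S\le t)=F_K(t-\Delta)+O\big(N^\epsilon(h^r+\eta^{K+1})\big).$$

For $S=T_b$ and large $K$, Theorem 4.1 gives the first assertion.

For $S=\tilde T_b$, note that $F_K'(t)-F_K'(-t)=O(\eta)$ and that $F_K''$ is bounded. So the shift $\Delta$ changes $F_K(t)-F_K(-t)$ by $O(\eta|\Delta|+\Delta^2)=O(h^r+Nh^{2r})$. Theorem 4.1 gives the second assertion. The stated rates follow by inserting the bandwidths. $\square$

## References

[AP17] J. Angst and G. Poly. A weak Cramér condition and application to Edgeworth expansions. *Electron. J. Probab.*, 22, 2017.

[Bar86] A. D. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields*, 72:289–303, 1986.

[Ber87] R. Beran. Prepivoting to reduce level error of confidence sets. *Biometrika*, 74:457–468, 1987.

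[BR91] Z. D. Bai and C. R. Rao. Edgeworth expansion of a function of sample means. *Ann. Statist.*, 19:1295–1315, 1991.

[CCF22] S. Calonico, M. D. Cattaneo, and M. H. Farrell. Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli*, 28, 2022. arXiv:1808.01398.

[DL19] D. Das and S. N. Lahiri. Second order correctness of perturbation bootstrap M-estimator of multiple linear regression parameter. *Bernoulli*, 25, 2019. arXiv:1605.01440.

[DMN19] A. A. Djogbenou, J. G. MacKinnon, and M. Ø. Nielsen. Asymptotic theory and wild bootstrap inference with clustered errors. *J. Econometrics*, 212:393–412, 2019.

[Efr79] B. Efron. Bootstrap methods: another look at the jackknife. *Ann. Statist.*, 7:1–26, 1979.

[Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications, Vol. II.* Second edition, Wiley, New York, 1971.

[Göt91] F. Götze. On the rate of convergence in the multivariate CLT. *Ann. Probab.*, 19:724–739, 1991.

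[GU26] B. Gafarov and T. Ura. Refined cluster robust inference. arXiv:2603.24786, 2026.

[Hal86] P. Hall. On the bootstrap and confidence intervals. *Ann. Statist.*, 14:1431–1452, 1986.

[Hal92] P. Hall. *The Bootstrap and Edgeworth Expansion.* Springer, New York, 1992.

[HM88] P. Hall and M. A. Martin. On bootstrap resampling and iteration. *Biometrika*, 75:661–671, 1988.

[HN24] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[Liu88] R. Y. Liu. Bootstrap procedures under some non-i.i.d. models. *Ann. Statist.*, 16:1696–1708, 1988.

[LS95] R. Y. Liu and K. Singh. Using i.i.d. bootstrap inference for general non-i.i.d. models. *J. Statist. Plann. Inference*, 43:67–75, 1995.

[Mam93] E. Mammen. Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.*, 21:255–285, 1993.

[Neu92] M. H. Neumann. Pointwise confidence intervals in nonparametric regression with heteroscedastic error structure. Preprint No. 34, Institut für Angewandte Analysis und Stochastik, Berlin, 1992.

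[Wu86] C. F. J. Wu. Jackknife, bootstrap and other resampling methods in regression analysis. *Ann. Statist.*, 14:1261–1295, 1986.
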